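\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title{Schedule or Mix? Linear Samples of Complex Random Walks Attain the Square-Root Age Bound at Every Integer Sampling Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor tracks $N$ complex Gaussian random walks through one sampler, whose rate is at most $f\leq 1$, and an erasure channel with success probability $q$. Transmissions are free, and a packet can hold $N$ numbers. If each sample reads one source, the tracking error is the weighted age of information, and the best schedule generally misses the square-root lower bound on this age. We let a sample be one linear combination of the sources, and we define the age of a source as its error variance. We prove that the square-root bound still holds for all adaptive policies, and that it is now attained for every choice of weights when $1/f$ is an integer. In that case, the average ages $\frac{1}{2f_i}-\frac12+\frac1q$ are achievable if and only if $\sum_i f_i\leq f$. Each source thus behaves as if it were sampled equidistantly with a period that need not be an integer. The optimal policy is explicit and uses neither feedback nor $q$. For the other values of $f$, we bound its loss. For $f=q=1$, hard age limits $A_i\geq1$ can be met if and only if $\sum_i 1/(2A_i-1)\leq 1$, which admits nearly twice as many sources as scheduling when the limits are large. We also find the optimal linear code for these sources over a scalar Gaussian channel with feedback. For real sources, we show that the bound is attained when $N=2$ and can be unattainable when $N=3$.
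\end{abstract}

\section{Introduction}
We consider a status update system in which several sources share one costly sampler. A transmitter forwards what the sampler has learned to a monitor over an erasure channel, and transmissions cost nothing. Freshness is measured by the \emph{age of information} \cite{survey}. For one source, Banerjee and Ulukus \cite{source} found that the sampler should work equidistantly, whatever the channel does. When the allowed sampling rate is not the reciprocal of an integer, they randomize between two neighboring periods. We ask what replaces this solution when there are $N$ sources of unequal importance.

One would like to give source $i$ a share $f_i$ of the sampling rate and sample it every $1/f_i$ slots. The best shares are proportional to the square roots of the weights, and they give the square-root lower bound of the data broadcast and age literatures \cite{ammar,kadota}. A schedule can rarely follow this plan. The periods are usually not integers, and even integer periods collide, as $2$ and $3$ do. Deciding whether given periods can be interleaved is NP-complete \cite{barnoy}. For general weights, the literature therefore offers approximations, such as index policies \cite{kadota}, a $9/8$-approximation \cite{barnoy} and an approximation scheme \cite{kenyon}. Hard age limits lead to pinwheel scheduling \cite{holte}. There, integer limits $A_i$ require $\sum_i1/A_i\leq1$, and they can be met if $\sum_i1/A_i\leq5/6$ \cite{kawamura}.

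All of these works assume that an update concerns one source. A monitor that wants to track the sources does not need this. For a Gaussian random walk and signal-independent sampling, the age equals the mean squared error \cite{wiener,chen}, and the error still makes sense when a sample is a linear combination of the sources. Such a sample is one number, as before. It can be obtained with an analog combiner in front of the sampler. Throughout the paper, the age of a source means this error variance. It is the usual age whenever the sampler follows a schedule.

We find that mixing removes both the rounding of the periods and their collisions, for complex Gaussian random walks and packets of $N$ numbers. No adaptive policy with linear samples beats the square-root bound (Theorem~\ref{th:lower}). If the total rate $f$ is the reciprocal of an integer, an explicit policy attains the bound for all weights and achieves every division of $f$ into real shares (Theorem~\ref{th:main}). This policy samples equidistantly and rotates each source at its own frequency. The frequencies are the equilibrium positions of repelling charges on a circle, with charges equal to the shares. For $f=q=1$, we obtain an exact feasibility condition for hard age limits (Corollary~\ref{cor:hard}). If $1/f$ is not an integer, the policy exceeds the weighted bound by at most $\frac13\sum_i w_if_i$, where $w_i$ are the weights (Theorem~\ref{th:allf}).

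We then vary the model. If the transmitter keeps only the latest sample, as in \cite{source}, and $1/f$ is an integer, the loss is at most a factor $1/(1-(1-q)^{1/f})$ (Theorem~\ref{th:one}). Over a scalar Gaussian channel with feedback, we find the exact performance of the best time-varying linear code (Theorem~\ref{th:awgn}). For real sources, the weighted results persist for two sources and for paired weights, but the bound is not tight for some triples (Theorem~\ref{th:real}). We do not find the exact optimum for non-integer $1/f$, for one-sample packets with $q<1$, or for general real sources.

In the literature, the model of \cite{source} has been extended to transmission constraints and delayed feedback \cite{bu1,bu2}, and preemption under general service times is studied in \cite{li}. These works have one source. The multi-source works \cite{bedewy,fusion} sample one source at a time. Superposition of sensor signals is used for remote estimation in \cite{tang}. For vector sources over a scalar Gaussian channel, \cite{han1,han2} determine when linear codes keep the error finite, and \cite{han2} lists the full distortion tradeoff of linear codes as future work. Theorem~\ref{th:awgn} gives this tradeoff for complex random walks.

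Several of our ingredients have earlier forms. Equally spaced frequencies appear in Kramer's feedback code \cite{kramer} and in the LMS spectrum analyzer \cite{widrow}, whose recursion is our estimator for equal weights. In that case the policy is just round robin in the Fourier basis. The matrix of Lemma~\ref{lem:M} is a weighted relative of the cotangent matrix of Calogero and Perelomov \cite{calogero}, and the electrostatic argument goes back to Stieltjes \cite{szego}. The sampling instants for non-integer $1/f$ form a regular sequence in the sense of \cite{hajek}. To our knowledge, the converse for linear samples and the exact solution for unequal weights are new.

\section{System Model}
Time is slotted. For a sequence $g$, we write
\begin{align}
\av[g(t)]=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T g(t).
\end{align}
A star denotes the conjugate transpose, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\preceq$ is the semidefinite order, and $\jj^2=-1$.

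\textit{Sources:} The vector $X(t)\in\mathbb{C}^N$ starts at $X(0)=0$ and has independent $\mathcal{CN}(0,I)$ increments. For example, $X_i(t)$ may be the position of an object in the plane. Unequal variances can be absorbed into the weights below.

\textit{Sampler:} At the beginning of slot $t$, the sampler chooses $a(t)\in\{0,1\}$. If $a(t)=1$, it also chooses $c(t)\in\mathbb{C}^N\setminus\{0\}$ and obtains $c(t)^*X(t)$. It has no other access to the sources. Its choices may depend on the earlier samples, the earlier channel outcomes and an independent random seed. We call the policy a \emph{schedule} if every $c(t)$ is a coordinate vector. Given $f\in(0,1]$, a policy is \emph{feasible} if
\begin{align}\label{eq:constraint}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E[a(t)]\leq f.
\end{align}

\textit{Transmitter:} In every slot, the transmitter may send a packet, which is any function of what the sampler knows. Each slot is good with probability $q\in(0,1]$, independently of everything else. A packet sent in a good slot arrives at the end of that slot, and other packets are lost. The outcome is fed back at once. Our lower bound places no limit on the packet size. Our policy sends $N$ numbers, as many as are needed to list the latest sample of every source.

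\textit{Age:} Let $\mathcal{G}_t$ consist of the packets received before slot $t$ and their arrival times. The age of source $i$ and its average are
\begin{align}
v_i(t)=\Var(X_i(t)\mid\mathcal{G}_t),\qquad \Delta_i=\av[\E v_i(t)].
\end{align}
Suppose that the sampler follows a schedule and that each packet lists the latest sample of every source with its time stamp. Then $v_i(t)$ is exactly the time since the freshest delivered sample of source $i$ was taken. In particular, $N=1$ gives the problem of \cite{source}.

For weights $w_i>0$, we want a feasible policy that minimizes
\begin{align}\label{eq:problem}
J=\av\Big[\sum_{i=1}^N w_i\,\E v_i(t)\Big].
\end{align}
We define $\kappa=\sum_i\sqrt{w_i}$ and
\begin{align}
\varphi(x)&=\frac{1}{2x}-\frac12+\frac1q,\label{eq:phi}\\
J^\star&=\frac{\kappa^2}{2f}+\Big(\frac1q-\frac12\Big)\sum_i w_i.\label{eq:Jstar}
\end{align}
When $1/x$ is an integer, $\varphi(x)$ is the average age of a single source that is sampled every $1/x$ slots. The square-root bound is $J^\star=\sum_iw_i\varphi(f\sqrt{w_i}/\kappa)$.

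\section{Optimal Policy}
We first prove the lower bound and then build a policy that meets it. A \emph{share vector} is a vector $\rho$ with $\rho_i>0$ and $\sum_i\rho_i=1$. Whenever the cost $J$ is concerned, we take $\rho_i=\sqrt{w_i}/\kappa$. We set $R=\diag(\rho)$ and, for a covariance matrix $P$,
\begin{align}
\Phi(P)=\sum_i\rho_i^2(2P_{ii}+1).
\end{align}

Let $\tau_t$ be the last good slot before slot $t$, with $\tau_t=0$ if there is none. The first lemma accounts for the channel.

\begin{lemma}\label{lem:channel}
For every deterministic sequence $p(s)\geq0$ with $p(0)=0$,
\begin{align}
\av\big[\E[p(\tau_t)+t-\tau_t]\big]=\av[p(t)]+\frac1q.
\end{align}
\end{lemma}
\begin{proof}
We have $\E[t-\tau_t]=\sum_{k<t}(1-q)^k\to1/q$, where $k$ starts at $0$. For $1\leq s<t$, we have $\mathbb{P}(\tau_t=s)=q(1-q)^{t-1-s}$. Hence
\begin{align*}
\sum_{t=1}^T\E p(\tau_t)=\sum_{s=1}^{T-1}\big(1-(1-q)^{T-s}\big)p(s).
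\end{align*}
For every fixed $m\geq1$, this sum lies between $(1-(1-q)^m)\sum_{s\leq T-m}p(s)$ and $\sum_{s\leq T}p(s)$. Divide by $T$, let $T\to\infty$, and then let $m\to\infty$.
\end{proof}

The next lemma limits what a rank-one reduction of the error covariance can achieve. A noiseless sample corresponds to $\beta_t=1$, and a slot without a sample to $\beta_t=0$.

\begin{lemma}\label{lem:potential}
Let $P_0=0$ and $P_t=P_{t-1}+I-g_tg_t^*$, where $g_tg_t^*\preceq\beta_t(P_{t-1}+I)$ and $\beta_t\in[0,1]$. For all $d>0$ and $T\geq1$,
\begin{align}\label{eq:potential}
\sum_{t=0}^{T-1}\Phi(P_t)\geq 2dT-d^2\Big(N+\sum_{t=1}^T\frac{\beta_t}{2-\beta_t}\Big).
\end{align}
\end{lemma}
\begin{proof}
Put $B_t=R^{1/2}P_tR^{1/2}$, $h_t=R^{1/2}g_t$ and $L(B)=\|B-dI\|^2$. Let $B_t^-=B_{t-1}+R$, so that $B_t=B_t^--h_th_t^*$. Since $\tr R=1$,
\begin{align}
L(B_t^-)-L(B_{t-1})&=2\tr(RB_{t-1})+\tr R^2-2d\nonumber\\
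&=\Phi(P_{t-1})-2d,\label{eq:drift}\\
L(B_t)-L(B_t^-)&=2d\|h_t\|^2-2h_t^*B_t^-h_t+\|h_t\|^4.\label{eq:jump}
\end{align}
If $\beta_t=0$, then $h_t=0$. Otherwise, $h_th_t^*\preceq\beta_tB_t^-$ gives $h_t^*B_t^-h_t\geq\|h_t\|^4/\beta_t$. Thus, (\ref{eq:jump}) is at most
\begin{align*}
\max_{x\geq0}\Big\{2dx-\frac{2-\beta_t}{\beta_t}x^2\Big\}=\frac{d^2\beta_t}{2-\beta_t}.
\end{align*}
Sum over $t$, and use $L(B_0)=d^2N$ and $L(B_T)\geq0$.
\end{proof}

\begin{theorem}\label{th:lower}
For all $f,q\in(0,1]$ and all positive weights, every feasible policy has $J\geq J^\star$.
\end{theorem}
\begin{proof}
Let $\mathcal{F}_s$ be generated by the seed, the whole sequence of channel outcomes, and the samples of slots $1,\dots,s$. The choices $a(s)$ and $c(s)$ are $\mathcal{F}_{s-1}$-measurable. By induction, $X(s)$ is therefore conditionally Gaussian given $\mathcal{F}_s$. Its conditional covariance obeys $P_s=P_{s-1}+I-g_sg_s^*$, where $g_s=0$ if $a(s)=0$, and otherwise
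\begin{align*}
g_s=\frac{(P_{s-1}+I)c(s)}{\sqrt{c(s)^*(P_{s-1}+I)c(s)}}.
\end{align*}
As $P_s\succeq0$, Lemma~\ref{lem:potential} applies on every sample path with $\beta_s=a(s)$. Take $d=1/f$, take expectations, and let $T\to\infty$ along a sequence that attains the limit inferior in (\ref{eq:constraint}). We obtain
\begin{align}\label{eq:Phibound}
\av[\E\Phi(P_t)]\geq 2d-d^2f=1/f.
\end{align}

The event $\{\tau_t=s\}$ belongs to $\mathcal{F}_s$, and on this event everything that the monitor knows at slot $t$ is $\mathcal{F}_s$-measurable. The increments after slot $s$ are independent of $\mathcal{F}_s$ and $X(s)$. Hence
\begin{align*}
\E v_i(t)\geq\sum_{s=0}^{t-1}\E\big[\mathbf{1}_{\tau_t=s}\big((P_s)_{ii}+t-s\big)\big].
\end{align*}
The event $\{\tau_t=s\}$ depends only on the outcomes of slots $s$ and later, and these are independent of $P_s$. We may thus replace $(P_s)_{ii}$ by its mean. Lemma~\ref{lem:channel}, applied to $p(s)=\sum_iw_i\E(P_s)_{ii}/\sum_iw_i$, gives
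\begin{align}\label{eq:JPhi}
J\geq\frac{\kappa^2}{2}\av[\E\Phi(P_t)]+\Big(\frac1q-\frac12\Big)\sum_iw_i.
\end{align}
The theorem follows from (\ref{eq:Phibound}) and (\ref{eq:JPhi}).
\end{proof}

\begin{remark}
For a noiseless sample, (\ref{eq:jump}) equals $d^2$ exactly when the sample sends an eigenvalue of $B_t^-$ that equals $d$ to zero. To meet the bound with equidistant samples, we need a new eigenvalue to arrive at $d$ once every $d$ slots. Under a schedule, the eigenvalues move at the fixed speeds $\rho_i$ and generally arrive at the wrong times. With mixed samples, the speeds depend on the eigenvectors, and we can choose those.
\end{remark}

We now construct the policy, starting with its frequencies.

\begin{lemma}\label{lem:angles}
For every share vector, there are angles $0=\theta_1<\dots<\theta_N<2\pi$ such that
\begin{align}\label{eq:equilibrium}
\sum_{k\neq i}\rho_k\cot\frac{\theta_i-\theta_k}{2}=0,\qquad i=1,\dots,N.
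\end{align}
\end{lemma}
\begin{proof}
On the set of angles so ordered, maximize
\begin{align}\label{eq:energy}
\sum_{i<k}\rho_i\rho_k\log\Big|\sin\frac{\theta_k-\theta_i}{2}\Big|.
\end{align}
This function tends to $-\infty$ at the boundary, so it has an interior maximum. Its derivative in $\theta_i$ is $\rho_i/2$ times the left side of (\ref{eq:equilibrium}). At the maximum, this derivative vanishes for $i\geq2$. It also vanishes for $i=1$, because the $N$ derivatives sum to zero.
\end{proof}

The function (\ref{eq:energy}) is concave on this set, so finding the angles is a convex program. We put
\begin{align}
z_i=e^{\jj\theta_i},\quad D=\diag(z),\quad u=(\sqrt{\rho_1},\dots,\sqrt{\rho_N})^{\mathsf T},
\end{align}
and we define the Hermitian matrix $M$ by
\begin{align}
M_{ii}=\frac{1-\rho_i}{2},\qquad M_{ik}=-\frac{\sqrt{\rho_i\rho_k}}{1-z_i\bar z_k}\quad(i\neq k).
\end{align}

\begin{lemma}\label{lem:M}
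If the $z_i$ are distinct and (\ref{eq:equilibrium}) holds, then
\begin{align}\label{eq:M}
Mu=0,\qquad DMD^*+R=M+uu^*,\qquad M\succeq0.
\end{align}
\end{lemma}
\begin{proof}
Since $1/(1-e^{\jj x})=\frac12+\frac{\jj}{2}\cot\frac x2$, condition (\ref{eq:equilibrium}) gives
\begin{align*}
\sum_{k\neq i}\frac{\rho_k}{1-z_i\bar z_k}=\frac{1-\rho_i}{2},
\end{align*}
which says that $(Mu)_i=0$. On the diagonal, both sides of the second identity equal $M_{ii}+\rho_i$. Off the diagonal, it reads $(z_i\bar z_k-1)M_{ik}=\sqrt{\rho_i\rho_k}$, which is the definition of $M_{ik}$.

Suppose that the least eigenvalue $\mu$ of $M$ is negative. Its eigenvector is orthogonal to $u$, so $\mu$ is also an eigenvalue of $M+uu^*$. However,
\begin{align*}
M+uu^*=DMD^*+R\succeq(\mu+\min_i\rho_i)I,
\end{align*}
which is a contradiction.
\end{proof}

\textit{The policy $\pi_\rho$:} Let $d=1/f$. For $n\geq1$, the $n$th sample is taken in slot $t_n=\lfloor nd\rfloor$, and it is
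\begin{align}\label{eq:sample}
y_n=\sum_i\rho_iz_i^nX_i(t_n).
\end{align}
Starting from $\hat X_0=0$, the sampler updates an estimate by
\begin{align}\label{eq:update}
\hat X_{n,i}=\hat X_{n-1,i}+\bar z_i^{\,n}\Big(y_n-\sum_k\rho_kz_k^n\hat X_{n-1,k}\Big).
\end{align}
In every slot, the transmitter sends the current estimate. The policy is feasible, needs $O(N)$ operations per sample, and uses neither $q$ nor the feedback. If $q=1$, it is enough to send the single number $y_n$, since the monitor can run (\ref{eq:update}) itself.

To analyze $\pi_\rho$, let $t_0=0$, $x_n=t_n-t_{n-1}$ and $\Pi=I-uu^*$. Let $C_n$ be the covariance of
\begin{align}
\xi_n=D^nR^{1/2}\big(X(t_n)-\hat X_n\big).
\end{align}
For $t_n\leq t<t_{n+1}$, let $\tilde P_t$ be the covariance of $X(t)-\hat X_n$. Its diagonal entries are
\begin{align}\label{eq:pi}
p_i(t)=\frac{(C_n)_{ii}}{\rho_i}+t-t_n.
\end{align}
The monitor can always use the last estimate that it received, so
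\begin{align}\label{eq:monitor}
\E v_i(t)\leq\E[p_i(\tau_t)+t-\tau_t].
\end{align}

\begin{lemma}\label{lem:rec}
Let (\ref{eq:sample}) and (\ref{eq:update}) be run at any deterministic times $t_n$. Then $C_0=0$ and
\begin{align}\label{eq:rec}
C_n=\Pi C_n^-\Pi,\qquad C_n^-=DC_{n-1}D^*+x_nR.
\end{align}
For any real numbers $0\leq x_n\leq x$, this recursion gives $C_n\preceq xM$ for all $n$.
\end{lemma}
\begin{proof}
Let $\xi_n^-=D^nR^{1/2}(X(t_n)-\hat X_{n-1})$. It is the sum of $D\xi_{n-1}$ and an independent vector of covariance $x_nR$, so its covariance is $C_n^-$. The bracket in (\ref{eq:update}) equals $u^*\xi_n^-$. Hence $\xi_n=\xi_n^--uu^*\xi_n^-=\Pi\xi_n^-$, which proves (\ref{eq:rec}). If $C_{n-1}\preceq xM$, Lemma~\ref{lem:M} gives $C_n^-\preceq x(M+uu^*)$, and then $C_n\preceq x\Pi M\Pi=xM$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $1/f$ be an integer and let $q\in(0,1]$.
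\begin{enumerate}
\item[(a)] For every share vector, $\pi_\rho$ has $\Delta_i\leq\varphi(f\rho_i)$ for all $i$.
\item[(b)] For all positive weights, the minimum of $J$ over the feasible policies is $J^\star$. It is attained by $\pi_\rho$ with $\rho_i=\sqrt{w_i}/\kappa$.
\item[(c)] For any reals $f_1,\dots,f_N>0$, a feasible policy with $\Delta_i\leq\varphi(f_i)$ for all $i$ exists if and only if $\sum_if_i\leq f$.
\end{enumerate}
\end{theorem}
\begin{proof}
All gaps equal $d$, so Lemma~\ref{lem:rec} and (\ref{eq:pi}) give
\begin{align*}
\av[p_i(t)]\leq\frac{d(1-\rho_i)}{2\rho_i}+\frac{d-1}{2}=\frac{1}{2f\rho_i}-\frac12.
\end{align*}
Part (a) follows from (\ref{eq:monitor}) and Lemma~\ref{lem:channel}. Part (b) follows from (a), the inequality $J\leq\sum_iw_i\Delta_i$ and Theorem~\ref{th:lower}.

For (c), let $F=\sum_if_i$. If $F\leq f$, apply (a) with $\rho_i=f_i/F$. Conversely, suppose that $\Delta_i\leq\varphi(f_i)$ for all $i$, and take $w_i=f_i^2$. Then $J^\star\leq J\leq\sum_if_i^2\varphi(f_i)$ reduces to $F^2/(2f)\leq F/2$, so $F\leq f$.
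\end{proof}

\begin{remark}
Part (b) covers correlated sources. Let the increments have covariance $Q\succ0$, and let an error $e$ cost $e^*We$ with $W\succ0$. Write $Q^{1/2}WQ^{1/2}=V\diag(w)V^*$ with $V$ unitary. The change of coordinates $X\mapsto V^*Q^{-1/2}X$ preserves linear samples. Hence the optimum is $J^\star$, with the eigenvalues of $WQ$ as the weights.
\end{remark}

With a sample in every slot, $\pi_\rho$ also removes the sawtooth shape of the age. This settles the linear-sample version of the pinwheel problem.

\begin{corollary}\label{cor:hard}
Let $f=q=1$, and let $A_1,\dots,A_N\geq1$ be real. A policy with $v_i(t)\leq A_i$ almost surely for all $i$ and $t$ exists if and only if
\begin{align}
\sum_{i=1}^N\frac{1}{2A_i-1}\leq1.
\end{align}
\end{corollary}
\begin{proof}
Put $f_i=1/(2A_i-1)$, so that $A_i=\varphi(f_i)$. Necessity follows from Theorem~\ref{th:main}(c). For sufficiency, use $\pi_\rho$ with $\rho_i=f_i/\sum_kf_k\geq f_i$. The sources and the packets are jointly Gaussian, so $v_i(t)$ is not random. By (\ref{eq:monitor}) and Lemma~\ref{lem:rec},
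\begin{align*}
v_i(t)\leq\frac{1-\rho_i}{2\rho_i}+1=\varphi(\rho_i)\leq A_i. &\qedhere
\end{align*}
\end{proof}

If $1/f$ is not an integer, the gaps of $\pi_\rho$ take two neighboring values. Some loss is then unavoidable already for $N=1$ \cite{source}. The next theorem shows that the loss is governed by the small individual rates $f\rho_i$.

\begin{theorem}\label{th:allf}
For all $f,q\in(0,1]$, the policy $\pi_\rho$ with $\rho_i=\sqrt{w_i}/\kappa$ has
\begin{align}
J\leq J^\star+\frac f3\sum_iw_i\rho_i\leq\Big(1+\frac23f^2\sum_i\rho_i^3\Big)J^\star.
\end{align}
\end{theorem}
\begin{proof}
On Hermitian matrices with the Frobenius inner product, $\cP(C)=\Pi C\Pi$ and $\cQ(C)=C-\Pi C\Pi$ are complementary orthogonal projections. They satisfy $\cQ(I)=\cQ(uu^*)=uu^*$ and $\cQ(M)=0$.

Let $L(C)=\|C-dI\|^2$ and $\Gamma_n=\cQ(C_n^--dI)$. As $D$ is unitary and commutes with $R$, the computation (\ref{eq:drift}) gives
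\begin{align*}
L(C_n^-)-L(C_{n-1})=\sum_{t=t_{n-1}}^{t_n-1}\big(\Phi(\tilde P_t)-2d\big).
\end{align*}
Since $C_n-dI=\cP(C_n^--dI)-d\,uu^*$, we also have
\begin{align*}
L(C_n)-L(C_n^-)=d^2-\|\Gamma_n\|^2.
\end{align*}
The matrices $C_n$ are bounded by Lemma~\ref{lem:rec}, and $t_m=md+O(1)$. Summing over $n\leq m$ therefore yields
\begin{align}\label{eq:slack}
\sum_{t<t_m}\Phi(\tilde P_t)=md^2+\sum_{n=1}^m\|\Gamma_n\|^2+O(1).
\end{align}

To bound $\Gamma_n$, let $e_n=t_n-nd+b$, where $b$ is the long-run mean of the fractional parts of $nd$. These fractional parts are equidistributed, either on $[0,1)$ or on the multiples of some $1/k$ in $[0,1)$. In both cases, $\av[e_n^2]\leq1/12$. Put $Z_n=C_n-dM-e_nR$. From $x_n=d+e_n-e_{n-1}$ and (\ref{eq:M}),
\begin{align*}
C_n^-=d(M+uu^*)+e_nR+DZ_{n-1}D^*.
\end{align*}
Applying $\cQ$ and $\cP$, we get
\begin{align}
\Gamma_n&=\cQ(DZ_{n-1}D^*)+e_n\cQ(R),\label{eq:Gamma}\\
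Z_n&=\cP(DZ_{n-1}D^*)-e_n\cQ(R).\label{eq:Z}
\end{align}
The two terms in (\ref{eq:Z}) are orthogonal, so
\begin{align*}
\|\cQ(DZ_{n-1}D^*)\|^2=\|Z_{n-1}\|^2-\|Z_n\|^2+e_n^2\|\cQ(R)\|^2.
\end{align*}
The first two terms on the right telescope. With (\ref{eq:Gamma}), this gives
\begin{align*}
\sum_{n=1}^m\|\Gamma_n\|^2\leq2\|Z_0\|^2+4\|\cQ(R)\|^2\sum_{n=1}^me_n^2.
\end{align*}
Moreover, $\|\cQ(R)\|^2=2u^*R^2u-(u^*Ru)^2\leq2\sum_i\rho_i^3$. Now (\ref{eq:slack}) shows that
\begin{align*}
\av[\Phi(\tilde P_t)]\leq\frac1f+\frac{2f}{3}\sum_i\rho_i^3.
\end{align*}
By (\ref{eq:monitor}) and Lemma~\ref{lem:channel}, $J$ is at most the right side of (\ref{eq:JPhi}) with $\tilde P_t$ in place of $P_t$. This proves the first inequality. The second follows from $w_i=\kappa^2\rho_i^2$ and $J^\star\geq\kappa^2/(2f)$.
\end{proof}

For weights with bounded ratios, the relative loss in Theorem~\ref{th:allf} is $O(f^2/N^2)$.

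\section{Other Channels and Sources}
First, we restrict the transmitter to that of \cite{source}. It stores only the latest sample, and it repeats this sample until it is delivered or replaced. Let $d=1/f$ be an integer. We sample in slots $d,2d,\dots$, using (\ref{eq:sample}) with $n$ equal to one plus the number of samples delivered so far. The sampler learns this number from the feedback. The monitor runs (\ref{eq:update}) on the delivered samples.

\begin{theorem}\label{th:one}
Let $d=1/f$ be an integer and let $\delta=(1-q)^d$. With one sample per packet, the above policy has
\begin{align}
\Delta_i\leq\frac{d(1-\rho_i)}{2\rho_i(1-\delta)}+\frac{d-1}{2}+\frac1q\leq\frac{\varphi(f\rho_i)}{1-\delta}.
\end{align}
\end{theorem}
\begin{proof}
Each sample is delivered with probability $1-\delta$, independently of the others. Let $t_n$ now be the sampling time of the $n$th delivered sample, and let $r_n$ be the first slot in which the monitor can use it, with $t_0=r_0=0$. The gaps $x_n$ are i.i.d.\ with mean $\bar x=d/(1-\delta)$. For $n\geq1$, the delays $r_n-t_n$ are i.i.d.\ and independent of the gaps. Given the channel outcomes, (\ref{eq:rec}) holds, and for $r_n\leq t<r_{n+1}$ the mean squared error of source $i$ is $(C_n)_{ii}/\rho_i+(t-t_n)$.

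The term $t-t_n$ equals $(\tau_t\bmod d)+t-\tau_t$. By Lemma~\ref{lem:channel}, its average is $(d-1)/2+1/q$.

For the other term, $r_{n+1}-r_n$ has mean $\bar x$ and is independent of $x_1,\dots,x_n$ when $n\geq1$. The expected sum of this term over $t\leq T$ is therefore at most
\begin{align}\label{eq:harris}
\frac{\bar x}{\rho_i}\sum_{n\geq1}\E\big[\mathbf{1}_{t_n\leq T}(C_n)_{ii}\big].
\end{align}
By (\ref{eq:rec}), $(C_n)_{ii}$ is a linear function of $x_1,\dots,x_n$ with nonnegative coefficients. The indicator is nonincreasing in each of these independent variables, so its covariance with $(C_n)_{ii}$ is at most zero. By linearity, $\E C_n$ obeys (\ref{eq:rec}) with all gaps equal to $\bar x$, and hence $\E C_n\preceq\bar xM$. Finally, $\sum_{n\geq1}\mathbb{P}(t_n\leq T)=(1-\delta)\lfloor T/d\rfloor\leq T/\bar x$. Thus, (\ref{eq:harris}) is at most $T\bar x(1-\rho_i)/(2\rho_i)$.
\end{proof}

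Next, we replace the sampler and the erasure channel by a Gaussian channel. In each slot, an encoder sends $U(t)\in\mathbb{C}$, subject to $\av[\E|U(t)|^2]\leq S$ with $S>0$. The monitor receives $Y(t)$, which is $U(t)$ plus independent $\mathcal{CN}(0,1)$ noise, and feeds it back without error. A code is \emph{linear} if $U(t)$ is a linear function of $X(1),\dots,X(t)$ and $Y(1),\dots,Y(t-1)$, with deterministic coefficients that may vary with time. Here $\mathcal{G}_t$ consists of $Y(1),\dots,Y(t-1)$. We show that one channel use is worth exactly $S/(S+2)$ noiseless samples.

\begin{theorem}\label{th:awgn}
Over linear codes,
\begin{align}\label{eq:awgn}
\min J=\Big(\frac12+\frac1S\Big)\Big(\sum_i\sqrt{w_i}\Big)^2+\frac12\sum_iw_i.
\end{align}
For $A_i\geq1$, a linear code with $\Delta_i\leq A_i$ for all $i$ exists if and only if $\sum_i1/(2A_i-1)\leq S/(S+2)$. In that case, one can have $v_i(t)\leq A_i$ and $\E|U(t)|^2\leq S$ in every slot.
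\end{theorem}
\begin{proof}
Under a linear code, all variables are jointly Gaussian. Let $P_t$ be the covariance of $X(t)$ given $Y(1),\dots,Y(t)$, so that $v_i(t)=(P_{t-1})_{ii}+1$. Given $\mathcal{G}_t$, let $s_t\leq\E|U(t)|^2$ be the variance of $U(t)$, and let $b_t$ be the covariance of $X(t)$ and $U(t)$. Then
\begin{align*}
P_t=P_{t-1}+I-\frac{b_tb_t^*}{1+s_t},\qquad b_tb_t^*\preceq s_t(P_{t-1}+I),
\end{align*}
where the inequality is Cauchy--Schwarz. Lemma~\ref{lem:potential} applies with $\beta_t=s_t/(1+s_t)$, for which $\beta_t/(2-\beta_t)=s_t/(s_t+2)$. This function of $s_t$ is increasing and concave, so its average is at most $S/(S+2)$. Taking $d=1+2/S$ gives $\av[\Phi(P_t)]\geq1+2/S$, which is the lower bound in (\ref{eq:awgn}). The necessity of the condition on $A_i$ follows as in Theorem~\ref{th:main}(c), with $q=1$ and $f=S/(S+2)$.

For achievability, let $\hat X_0=0$ and
\begin{align*}
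U(t)&=\frac{S}{\sqrt{1+S}}\sum_i\rho_iz_i^t\big(X_i(t)-\hat X_{t-1,i}\big),\\
\hat X_{t,i}&=\hat X_{t-1,i}+\frac{\bar z_i^{\,t}\,Y(t)}{\sqrt{1+S}}.
\end{align*}
Let $\beta=S/(1+S)$. As in Lemma~\ref{lem:rec}, we have $C_t^-=DC_{t-1}D^*+R$ and
\begin{align*}
C_t=(I-\beta uu^*)C_t^-(I-\beta uu^*)+\frac{uu^*}{1+S}.
\end{align*}
Suppose that $C_{t-1}\preceq M+I/S$, as is the case for $t=1$. By Lemma~\ref{lem:M},
\begin{align*}
C_t^-\preceq M+\frac{\Pi}{S}+\frac{1+S}{S}uu^*.
\end{align*}
It follows that $\E|U(t)|^2=\frac{S^2}{1+S}u^*C_t^-u\leq S$, and that
\begin{align*}
C_t\preceq M+\frac\Pi S+\Big(\frac{1}{S(1+S)}+\frac{1}{1+S}\Big)uu^*=M+\frac IS.
\end{align*}
Thus, $2v_i(t)-1\leq(1+2/S)/\rho_i$ in every slot. Take $\rho_i$ proportional to $\sqrt{w_i}$ for the first claim, and proportional to $1/(2A_i-1)$ for the second.
\end{proof}

Finally, we return to the erasure model of Section~II and ask whether complex numbers are needed. In the \emph{real model}, the increments are $\mathcal{N}(0,I)$ and the vectors $c(t)$ are real. Theorem~\ref{th:lower} holds there with the same proof.

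\begin{theorem}\label{th:real}
In the real model, the following hold.
\begin{enumerate}
\item[(a)] Suppose that all but at most two sources can be grouped into pairs of equal weight, as is always the case for $N\leq2$. Then some feasible policy satisfies the bound of Theorem~\ref{th:allf}, and it has $J=J^\star$ if $1/f$ is an integer.
\item[(b)] Let $N=3$, $f=1$, $\rho=(\frac13+\epsilon,\frac13,\frac13-\epsilon)$ and $w_i=\rho_i^2$. For all sufficiently small $\epsilon>0$, we have $\inf J>J^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Place the unpaired sources at distinct angles from $\{0,\pi\}$, and place each pair at $\pm\theta$ for its own $\theta\in(0,\pi)$. Maximize (\ref{eq:energy}) over such configurations. The maximum is attained at distinct points. By symmetry, the left side of (\ref{eq:equilibrium}) vanishes for the unpaired sources and takes opposite values within a pair. Stationarity in each $\theta$ therefore gives (\ref{eq:equilibrium}) for all $i$.

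Let $\Sigma$ be the permutation matrix that swaps each pair. Entrywise conjugation gives $\bar M=\Sigma M\Sigma$ and $\bar D=\Sigma D\Sigma$, and $\Sigma u=u$. Let $V$ be the unitary matrix that fixes the unpaired coordinates and has the columns $(1,1)^{\mathsf T}/\sqrt2$ and $(\jj,-\jj)^{\mathsf T}/\sqrt2$ on each pair. Then $V$ commutes with $R$, and $\bar V=\Sigma V$. Hence $M'=V^*MV$, $D'=V^*DV$ and $u'=V^*u$ are real. They satisfy (\ref{eq:M}), the matrix $D'$ is orthogonal and commutes with $R$, and $u'^{\mathsf T}R^2u'=\sum_i\rho_i^3$.

Use the sample $u'^{\mathsf T}D'^nR^{1/2}X(t_n)$, and add to the estimate $R^{-1/2}D'^{-n}u'$ times the difference between this sample and its predicted value. The proofs of Lemma~\ref{lem:rec} and Theorem~\ref{th:allf} use only the properties just listed. If $d$ is an integer, then $e_n=0$ in the latter proof, and we get $J\leq J^\star$.

(b) Fix $\epsilon$ and suppose that $\inf J=J^\star$. Use the notation of Lemma~\ref{lem:potential} with $d=1$. The right side of (\ref{eq:jump}) equals $1-\sigma_t$, where
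\begin{align*}
\sigma_t=(1-\|h_t\|^2)^2+2h_t^{\mathsf T}B_th_t\geq0.
\end{align*}
Summing (\ref{eq:drift}) and (\ref{eq:jump}) gives $\sum_{t\leq T}\sigma_t\leq\sum_{t<T}\Phi(P_t)-T+N$. By (\ref{eq:JPhi}), there are thus policies with $\av[\E\sigma_t]$ arbitrarily small and $\av[\E\tr(RB_t)]\leq1$.

Fix a length $\ell$, and apply Markov's inequality to a window of $\ell$ slots with a uniformly random start. We find sample paths with a window that starts with $\tr(RB_t)\leq4$ and in which the sum of the $\sigma_t$ is arbitrarily small. By compactness, there are matrices $B_0,\dots,B_\ell\succeq0$ and unit vectors $h_1,\dots,h_\ell$ with
\begin{align}\label{eq:orbit}
B_n=B_{n-1}+R-h_nh_n^{\mathsf T},\qquad B_nh_n=0.
\end{align}
We show that this is impossible if $\epsilon$ is small and $\ell$ is large.

Write $R=I/3+\epsilon H$ with $H=\diag(1,0,-1)$. Put $G_{n,m}=h_n^{\mathsf T}h_m$ and $K_{n,m}=h_n^{\mathsf T}Hh_m$. All constants in the $O(\cdot)$ terms below are absolute. By (\ref{eq:orbit}), we have $h_n^{\mathsf T}(B_{n+k}-B_n)h_{n+k}=0$, that is,
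\begin{align*}
\frac k3G_{n,n+k}+k\epsilon K_{n,n+k}=\sum_{l=1}^kG_{n,n+l}G_{n+l,n+k}.
\end{align*}
For $k=1,2,3$, this gives in turn
\begin{align}
G_{n,n+1}&=\tfrac32\epsilon K_{n,n+1},\label{eq:k1}\\
G_{n,n+2}&=6\epsilon K_{n,n+2}+O(\epsilon^2),\label{eq:k2}\\
K_{n,n+3}&=O(\epsilon).\label{eq:k3}
\end{align}
Any three consecutive vectors are therefore orthonormal up to $O(\epsilon)$, and so $h_{n+3}=\pm h_n+O(\epsilon)$. The signs of the vectors are free in (\ref{eq:orbit}), and we choose them so that the plus sign always holds. Then (\ref{eq:k3}) gives $K_{n,n}=O(\epsilon)$.

The inner product of $h_{n+3}-h_n$ with $h_n$ is $-\frac12\|h_{n+3}-h_n\|^2=O(\epsilon^2)$. Its inner products with $h_{n+1}$ and $h_{n+2}$ are given by (\ref{eq:k1}) and (\ref{eq:k2}). Together, they yield
\begin{align*}
h_{n+3}-h_n=\tfrac92\epsilon\big(K_{n,n+1}h_{n+1}-K_{n,n+2}h_{n+2}\big)+O(\epsilon^2).
\end{align*}
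With $\psi_n=K_{n,n+1}^2-K_{n,n+2}^2$, we obtain
\begin{align*}
K_{n+3,n+3}-K_{n,n}=9\epsilon\psi_n+O(\epsilon^2).
\end{align*}
Also, $\psi_{n+3}=\psi_n+O(\epsilon)$. Summing over $m=\lceil\epsilon^{-1/2}\rceil$ steps of length three gives $9\epsilon m\psi_n=O(\epsilon)+O(m^2\epsilon^2)$. Hence $\psi_1$ and $\psi_2$ are $O(\sqrt\epsilon)$.

Consider the matrix $K=(K_{i,k})_{i,k\leq3}$. Its diagonal is $O(\epsilon)$, and $\|K\|^2=\|H\|^2+O(\epsilon)=2+O(\epsilon)$. As $K_{2,4}=K_{1,2}+O(\epsilon)$, the bounds on $\psi_1$ and $\psi_2$ show that every off-diagonal entry has square $\frac13+O(\sqrt\epsilon)$. Thus, $|\det K|=2/\sqrt{27}+O(\sqrt\epsilon)$. But $\det K=0$, because $H$ is singular. This is a contradiction for small $\epsilon$.
\end{proof}

\section{Numerical Results}
We compare mixing with scheduling for $f=q=1$. All numbers come from closed-form expressions.

First, take two sources with weights $w_1\geq1$ and $w_2=1$. The angles are $0$ and $\pi$, so $\pi_\rho$ alternates between $\rho_1X_1-\rho_2X_2$ and $\rho_1X_1+\rho_2X_2$. We report the excess cost $J-w_1-w_2$, which is the part caused by sharing the sampler. By Theorem~\ref{th:main}, its minimum is $\sqrt{w_1}$. Under a schedule, a gap of $m$ slots between samples of source $2$ has excess cost at least $w_1+m(m-1)/2$. Equality holds when $m\geq2$ and source $1$ gets the other slots. The best schedule therefore has excess cost $\min_{m\geq2}\{w_1/m+(m-1)/2\}$. Table~\ref{tab} lists both costs. Their ratio tends to $\sqrt2$ as $w_1$ grows.

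\begin{table}[h]
\caption{Excess cost for two sources with weights $(w_1,1)$.}
\label{tab}
\centering
\begin{tabular}{l|ccccc}
$w_1$ & $1$ & $4$ & $16$ & $100$ & $10^4$\\ \hline
Best schedule & $1$ & $2.33$ & $5.17$ & $13.64$ & $140.92$\\
Policy $\pi_\rho$ & $1$ & $2$ & $4$ & $10$ & $100$
\end{tabular}
\end{table}

Next, take three sources with weights $(9,4,1)$. The ideal periods are $(2,3,6)$, and they cannot be interleaved. Here $\rho=(\frac12,\frac13,\frac16)$, and (\ref{eq:equilibrium}) is solved by
\begin{align*}
z_1=1,\qquad z_2=\frac{-5+\jj\sqrt{11}}{6},\qquad z_3=\frac{-7-4\jj\sqrt{11}}{15}.
\end{align*}
The policy $\pi_\rho$ keeps the ages at most $(1.5,2,3.5)$ in every slot and attains $J^\star=25$. In contrast, no schedule meets the hard limits $(2,3,A)$ for any finite $A$. Indeed, a slot given to source $3$ must lie between two slots of source $1$, which leaves source $2$ without a sample for three slots.

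Lastly, let all sources have the same integer age limit $A$. A schedule supports at most $A$ sources. By Corollary~\ref{cor:hard}, linear samples support exactly $2A-1$.

\end{document}
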